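\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\rank}{rank}

\title{Real root finding for generic linear Hankel matrices:\\ a short correctness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H(x)=H_0+x_1H_1+\cdots+x_nH_n$ be a pencil of rational Hankel
matrices. Henrion, Naldi and Safey El Din gave an algorithm that finds a
point in every connected component of the real locus
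$\rank H(x)\le r$, provided that certain incidence systems are regular
(a generic condition on $H$) and that its random choices are generic.
We give a short proof of their theorem, for the same algorithm and under
the same hypothesis on $H$. The original proof rests on the Noether
position of polar varieties and on a transversality analysis of Lagrange
systems in local charts. We replace both by one Taylor expansion of the
support function of a connected component, followed by a computation of
a kernel. A short counting argument also recovers their complexity bound
for computing the regular solutions of a Lagrange system.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Fix positive integers $m,n$, an integer $0\le r\le m-1$, and Hankel
matrices $H_0,\dots,H_n\in\QQ^{m\times m}$. Put
$H(x)=H_0+x_1H_1+\cdots+x_nH_n$ and
\[
\setH_r=\{x\in\CC^n:\rank H(x)\le r\}.
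\]
The task is to compute a finite subset of $\setH_r$ that meets all the
connected components of $\setH_r\cap\RR^n$. It underlies exact methods
for rank minimization and for linear matrix inequalities with Hankel
structure. The components may be both unbounded and singular.

Henrion, Naldi and Safey El Din solve this problem with the algorithm
{\sf LowRankHankel}. Their main theorem \cite[Theorem~4]{HNS} states that
it is correct when $H$ has a regularity property $\sfG$ and the random
choices lie in suitable non-empty Zariski open sets. Our purpose is to
prove this theorem simply.

\paragraph*{Related works and state-of-the-art}
The algorithm follows a scheme of Safey El Din and Schost \cite{SS03}:
compute the critical points of a generic linear form, then recurse on one
of its fibers. The proof in \cite{HNS} has two substantial parts. One
shows that generic projections of the components are closed. It imports
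from \cite{HNSdet,SS03} the fact that a recursively defined family of
singular and polar loci can be put in Noether position. The other shows
that the Lagrange systems are regular over each rank stratum. It uses
Schur complement charts, transversality and the theorem on the dimension
of fibers. The same scheme has been applied to unstructured and to
symmetric pencils \cite{HNSlow,HNSlmi}. Recent analyses of the scheme
still go through Noether position \cite{EGS,BGS}, and we know of no
shorter proof of the theorem than the original one.

The ideas we use instead come from optimization. Bolte, Daniilidis and
Lewis \cite{BDL} use the support function to show that a generic linear
form has quadratic growth at its optimum on a compact convex set. This is
the closest antecedent of our argument. Drusvyatskiy, Ioffe and Lewis
\cite[Corollary~4.3]{DIL} prove generic quadratic growth at local
minimizers of semi-algebraic problems, without convexity. The link
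between optimal points and derivatives of the support function is
classical \cite{Rock}, and the support function of a real variety is
studied in \cite{RS,GSWZ}. It is also classical that second-order
sufficient conditions make the Jacobian matrix of a Lagrange system
invertible \cite[Chapter~16]{NW}. We claim none of these principles as
new. Our contribution is to show that they give the whole theorem, and we
prove the forms we need from scratch.

\paragraph*{Methodology and main results}
For a component $C$, consider $\sigma(w)=\inf_{x\in C}w'x$, which is its
support function up to signs. Being semi-algebraic, $\sigma$ is twice
differentiable near any generic $w$ at which it is finite. Taylor's
formula then shows that the infimum is attained at $\nabla\sigma(w)$, and
that $w'x$ grows quadratically on $C$ around this point. Attainment
replaces the first part of the original proof. Quadratic growth replaces
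the second, because it forces the Lagrange system to be regular above
that point.

This yields Theorem~\ref{thm:main}: if $H$ satisfies $\sfG$ and the
choices are generic, then {\sf LowRankHankel} is correct. The saving comes
from examining one real point per component. We neither need nor reprove
the auxiliary results of \cite{HNS} on all complex critical points or on
projections to several coordinates. The proof also covers the case where
the algorithm skips its loop over the ranks, which the proof in
\cite{HNS} does not discuss.

Theorem~\ref{thm:cost} is the accompanying estimate
\cite[Theorem~7]{HNS}. The regular solutions of a Lagrange system can be
computed by a randomized algorithm in $\tilde O((n+2m)^6\delta^2)$
arithmetic operations, where $\delta$ is a multilinear B\'ezout number.
As in \cite{HNS}, a homotopy solver is used as a black box. An exchange
argument replaces their case analysis of binomial sums.

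\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and lists the standard facts we
use. Section~\ref{sec:algo} recalls the algorithm and deduces its
correctness from two propositions, which are proved in
Sections~\ref{sec:lagrange} and~\ref{sec:growth}.
Section~\ref{sec:cost} treats complexity and is independent of the
correctness proof. Section~\ref{sec:example} gives an example.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
A prime denotes transposition, $e_1$ is the first unit vector, and
$\|\cdot\|$ is the Euclidean norm. For $S\subset\RR^n$ we put
$w'S=\{w'x:x\in S\}$. For $M\in\GL(n,\QQ)$ we put $H^M(x)=H(Mx)$.

The Jacobian matrix of a polynomial system $f$ is $Df$, and $D_1f$ is
$Df$ without the column of $x_1$. A zero of $f$ is \emph{regular} if the
rows of $Df$ are linearly independent there. The regular zeros of a square
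system are isolated, hence finite in number.

\paragraph*{Standard facts}
Besides the Tarski--Seidenberg theorem, we use the following.
\begin{itemize}
\item[(S1)] A real algebraic set has finitely many connected components.
Each is semi-algebraic, and is closed and open in that set
\cite[Chapter~5]{BPR}.
\item[(S2)] Let $E\subset\RR^n$ and let $\sigma\colon E\to\RR$ be
semi-algebraic. There is a non-zero polynomial $\Delta$ such that every
$w\in E$ with $\Delta(w)\ne0$ is interior to $E$ and $\sigma$ is of class
$C^2$ near $w$.
\item[(S3)] Let $g(s,\xi)$ be a complex polynomial system and let $O$ be
Zariski open in the $\xi$-space. If all zeros of $g$ with $\xi\in O$ are
regular, then so are all zeros of $g(s,\cdot)$ in $O$, for $s$ in a
non-empty Zariski open set.
\end{itemize}
Fact (S3) is the algebraic Sard theorem \cite[III.10.7]{Har} for the
projection to the $s$-space. We recall the reason for (S2). Cylindrical
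decomposition \cite[Chapter~5]{BPR} splits $E$ into finitely many cells on
which $\sigma$ is continuous, and the non-open cells lie in a
hypersurface. Moreover $F(w,\sigma(w))=0$ for some square-free polynomial
$F(w,t)$ of positive degree in $t$. On the open cells, the implicit
function theorem applies wherever the resultant of $F$ and
$\partial F/\partial t$ does not vanish.

\paragraph*{Hankel structure}
Write $H(x)=(h_{i+j-1}(x))_{1\le i,j\le m}$. For $0\le p\le r$, let
$\tilde H_p(x)$ be the $(2m-p-1)\times(p+1)$ matrix with entries
$h_{i+j-1}(x)$. For each $k\le p+1$, the $k\times k$ minors of $H$ and of
$\tilde H_p$ generate the same ideal \cite[Corollary~2.2]{Conca}. Hence
\begin{equation}\label{eq:rank}
\rank\tilde H_p(x)=\min\{p+1,\ \rank H(x)\}.
\end{equation}
So $\ker\tilde H_p(x)$ is non-zero exactly when $\rank H(x)\le p$, and it
is a line when $\rank H(x)=p$.

\paragraph*{Basic systems}
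Let $u\in\QQ^{p+1}$ and $v\in\QQ^{2m-p}$, and take new variables
$y=(y_1,\dots,y_{p+1})$ and $z=(z_1,\dots,z_{2m-p})$. The incidence system
and the Lagrange system of \cite{HNS} are
\begin{align*}
f=f(H,u,p)&=\bigl(\tilde H_p(x)\,y,\ u'y-1\bigr),\\
\ell=\ell(H,u,v,p)&=\bigl(f,\ z'D_1f,\ v'z-1\bigr).
\end{align*}
The first has $2m-p$ equations in $n+p+1$ unknowns, and the second is
square. By \eqref{eq:rank}, the $x$-part of any zero of either system lies
in $\setH_r$.

\paragraph*{Regularity property $\sfG$}
The matrix $H$ \emph{satisfies $\sfG$} if all complex zeros of $f(H,u,p)$
are regular, for all $0\le p\le r$ and all non-zero $u\in\QQ^{p+1}$. The
quantifier on $u$ is that of \cite[Proposition~1(a)]{HNS}; the algorithm
draws $u$ after $H$ is given. Clearly $\sfG$ passes from $H$ to $H^M$.
The next statement and its proof are essentially those of \cite{HNS}.

\begin{proposition}\label{prop:reg}
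\begin{itemize}
\item[(a)] Property $\sfG$ holds on a non-empty Zariski open subset of the
space $\CC^{(2m-1)(n+1)}$ of linear Hankel matrices.
\item[(b)] If $H$ satisfies $\sfG$ and $n\ge2$, then
$H(\alpha,x_2,\dots,x_n)$ satisfies $\sfG$ for all $\alpha$ outside a
finite set.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g_p=\tilde H_p(x)y$. At a zero of $f$, the vector $(0,y)$ is
annihilated by $Dg_p$ but not by the last row of $Df$. So the zero is
regular for $f$ if and only if it is regular for $g_p$. Scaling $y$ does
not change the rank of $Dg_p$. Hence $\sfG$ says that, for each $p\le r$,
all zeros of $g_p$ with $y\ne0$ are regular.

Assertion (b) is now (S3) with $s=x_1$. For (a), take for $s$ the
coefficients of $H$. The derivatives of $g_p$ with respect to the constant
terms of $h_1,\dots,h_{2m-1}$ form a matrix whose rows are the successive
shifts of $y'$. These rows are independent when $y\ne0$, so (S3) applies.
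\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description}

\paragraph*{Data representation}
A \emph{rational parametrization} is a tuple $(q_0,\dots,q_n,q)$ in
$\QQ[t]$ with $q\neq0$ and $\gcd(q_0,q)=1$. It encodes the finite set of
points $(q_1(t),\dots,q_n(t))/q_0(t)$ with $q(t)=0$. The empty list
$[\,]$ encodes the empty set. The routines of \cite{HNS} for taking
unions, adding a constant coordinate and changing variables are written
below as operations on the encoded sets.

\paragraph*{Main subroutines and formal description}
There are two solvers. {\sf ZeroDimSolve} returns the projection to the
$x$-space of the complex zero set of its input if that zero set is finite,
and $[\,]$ otherwise. {\sf ZeroDimSolveMaxRank}, applied to a square
system, returns the projection of its set of regular zeros.

\medskip\noindent
${\sf LowRankHankel}(H,r)$:
\begin{enumerate}
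\item If $n<2m-2r-1$, return $[\,]$.
\item Draw $M\in\GL(n,\QQ)$, $\alpha\in\QQ$, and $u_p\in\QQ^{p+1}$,
$v_p\in\QQ^{2m-p}$ for $0\le p\le r$.
\item If $n=2m-2r-1$, return ${\sf ZeroDimSolve}(f(H,u_r,r))$.
\item Set $\sfP={\sf ZeroDimSolve}(\ell(H^M,u_r,v_r,r))$.
\item If $\sfP=[\,]$, set
$\sfP=\bigcup_{p=0}^r{\sf ZeroDimSolveMaxRank}(\ell(H^M,u_p,v_p,p))$.
\item Set
$\sfQ=\{\alpha\}\times{\sf LowRankHankel}(H^M(\alpha,x_2,\dots,x_n),r)$.
\item Return $\{Mx:x\in\sfP\cup\sfQ\}$.
\end{enumerate}
Step~4 is printed in \cite{HNS} without the superscript $M$, which the
change of variables in Step~7 requires.

\subsection{Correctness}

Let $S\subset\RR^n$ and $w\in\RR^n$. We call $a\in S$ a \emph{strong
extremum of $w$ on $S$} if there is a real $c\ne0$ such that
\[
\|x-a\|^2\le c\;w'(x-a)\qquad\text{for all $x\in S$ near $a$.}
\]
Such a point is a local minimum of $w'x$ on $S$ if $c>0$, and a local
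maximum if $c<0$. The first proposition says that the Lagrange systems
detect strong extrema. The second says that strong extrema exist.

\begin{proposition}\label{prop:lagrange}
Let $H$ satisfy $\sfG$, let $a$ be a strong extremum of $e_1$ on
$\setH_r\cap\RR^n$, and let $\rank H(a)\le p\le r$. For $u\in\QQ^{p+1}$
outside a hyperplane, and $v\in\QQ^{2m-p}$ outside a hyperplane depending
on $u$:
\begin{itemize}
\item[(a)] $\ell(H,u,v,p)$ has a real zero with $x=a$;
\item[(b)] this zero is regular if $p=\rank H(a)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:growth}
Let $C\subset\RR^n$ be non-empty, closed, connected and semi-algebraic.
There is a non-zero polynomial $\Delta_C$ such that, for every
$w\in\RR^n$ with $\Delta_C(w)\ne0$, either $w'C=\RR$ or $w$ has a strong
extremum on $C$.
\end{proposition}

We now say which choices are generic. Consider a call whose input $H$
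satisfies $\sfG$, and let $C$ range over the connected components of
$\setH_r\cap\RR^n$. If $n=2m-2r-1$, fix for each $C$ a point $a_C\in C$
and a non-zero $b_C\in\ker\tilde H_r(a_C)$. The only condition is:
\begin{itemize}
\item[(A0)] $u_r'b_C\ne0$ for all $C$.
\end{itemize}
If $n>2m-2r-1$, let $w'$ be the first row of $M^{-1}$. We first require:
\begin{itemize}
\item[(A1)] $\Delta_C(w)\ne0$ for all $C$;
\item[(A2)] $\alpha$ avoids the finite set that
Proposition~\ref{prop:reg}(b) gives for $H^M$.
\end{itemize}
For each $C$ with $w'C\ne\RR$, fix a strong extremum of $w$ on $C$ and
write it as $Ma_C$. We have $w'M=e_1'$, the norms $\|Mx\|$ and $\|x\|$ are
equivalent, and $C$ is open in $\setH_r\cap\RR^n$. So $a_C$ is a strong
extremum of $e_1$ on $M^{-1}(\setH_r\cap\RR^n)$, the real rank locus of
$H^M$. The last requirement is:
\begin{itemize}
\item[(A3)] for each such $a_C$ and each $p$ with
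$\rank H^M(a_C)\le p\le r$, the vectors $u_p$ and $v_p$ avoid the
hyperplanes that Proposition~\ref{prop:lagrange} gives for $H^M$, $a_C$
and $p$.
\end{itemize}
By (A2) the input of the next call satisfies $\sfG$, so these conditions
make sense at every depth of the recursion.

\medskip\noindent
{\bf Assumption $\sfA$.} The above conditions hold in every call.

\medskip
There are finitely many components, so $\sfA$ confines each of $M$,
$\alpha$, $u_p$, $v_p$ to a non-empty Zariski open set determined by the
input and the earlier choices. These sets take the place of the open sets
whose existence is asserted in \cite[Propositions~1--3]{HNS}.

\begin{theorem}\label{thm:main}
Suppose that $H$ satisfies $\sfG$ and that $\sfA$ holds. Then
${\sf LowRankHankel}(H,r)$ returns a rational parametrization of a finite
subset of $\setH_r$ that meets every connected component of
$\setH_r\cap\RR^n$.
\end{theorem}

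\begin{proof}
If $n<2m-2r-1$, then $f(H,u,r)$ has more equations than unknowns. By
$\sfG$ it has no zero, for any $u$, so $\setH_r=\emptyset$ by
\eqref{eq:rank}.

If $n=2m-2r-1$, then $f(H,u_r,r)$ is square, so by $\sfG$ it has finitely
many zeros. Step~3 returns their projection, which lies in $\setH_r$. By
(A0), the points $(a_C,\,b_C/u_r'b_C)$ are among these zeros.

Let $n>2m-2r-1$ and argue by induction on $n$. By (A2) the theorem applies
to the recursive call. Together with \eqref{eq:rank}, this shows that the
output is a finite subset of $\setH_r$. Let $C$ be a connected component
of $\setH_r\cap\RR^n$.

Suppose that $w'C=\RR$. Then $M^{-1}C$ meets the hyperplane $x_1=\alpha$.
It therefore contains a whole connected component of
$M^{-1}(\setH_r\cap\RR^n)\cap\{x_1=\alpha\}$. By induction it contains a
point of $\sfQ$.

Suppose that $w'C\ne\RR$. We show that $a_C\in\sfP$. If Step~5 is skipped,
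then $\sfP$ is the projection of all zeros of $\ell(H^M,u_r,v_r,r)$, and
Proposition~\ref{prop:lagrange}(a) applies with $p=r$. If Step~5 is
executed, Proposition~\ref{prop:lagrange}(b) applies with
$p=\rank H^M(a_C)$.

In both cases $\sfP\cup\sfQ$ meets $M^{-1}C$, so the output meets $C$.
\end{proof}

\section{Degree bounds and complexity}\label{sec:cost}

As in \cite[Theorem~7]{HNS}, we bound the cost of
{\sf ZeroDimSolveMaxRank} on one system $\ell=\ell(H,u,v,p)$. We may
assume $u\ne0$. Put $N=n+2m-2$.

\paragraph*{Degree bounds}
We first eliminate three unknowns. After a linear change of $y$, we have
$u'y=y_{p+1}$. Let $z_*$ be the multiplier of $u'y-1$. Euler's identity
gives
\[
\sum_{j=1}^{p+1}y_j\,\frac{\partial(z'f)}{\partial y_j}=z'f+z_*.
\]
So replacing $\partial(z'f)/\partial y_{p+1}$ by $z_*$ does not change the
ideal of $\ell$. If the linear equations $y_{p+1}=1$, $z_*=0$, $v'z=1$ are
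inconsistent, $\ell$ has no zero. Otherwise we use them to eliminate one
$y$-variable and two $z$-variables.

The result is a square system $\tilde\ell$ with the same quotient ring as
$\ell$, and hence the same regular zeros. Its $N$ unknowns form three
blocks $x,y,z$ of sizes $n$, $p$ and $2m-p-2$. Each equation has degree at
most one in each of two blocks, which we call \emph{adjacent} to it, and
does not involve the third. There are $2m-p-1$ equations adjacent to $x$
and $y$, $n-1$ adjacent to $y$ and $z$, and $p$ adjacent to $x$ and $z$.

An \emph{assignment} sends some of the equations to adjacent blocks, so
that no block receives more equations than its size. Let $\delta$ be the
number of \emph{complete} assignments, those involving all $N$ equations.
Let $\delta_1$ be the number of assignments omitting exactly one equation.
The two B\'ezout numbers $\mathcal C_{\mathbf n}(\mathbf d)$ and
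$\mathcal C_{\mathbf n'}(\mathbf d')$ of \cite{SS18} are then $\delta$ and
$\delta+\delta_1$; dropping a block of size zero changes neither count.
In these terms, \cite[Propositions~3 and~5]{SS18} state the following.
The system $\tilde\ell$ has at most $\delta$ regular zeros, and a
randomized algorithm computes a parametrization of them, with probability
at least $7/8$, in
\begin{equation}\label{eq:solver}
\tilde O\bigl(\delta\,(\delta+\delta_1)\,(L+N^2)\,N\bigr)
\end{equation}
operations in $\QQ$. Here $L$ is the cost of evaluating $\tilde\ell$, and
$\tilde O$ hides logarithmic factors.

\begin{lemma}\label{lem:delta}
The number $\delta$ is the bound $\delta(m,n,p)$ of \cite{HNS}, namely
\[
\delta=\sum_{k=0}^p\binom{2m-p-1}{n-k}\binom{n-1}{2m-2p-2+k}\binom pk .
\]
\end{lemma}

\begin{proof}
A complete assignment fills every block. If it sends $k$ equations of the
third kind to $x$, it must send $n-k$ of the first kind to $x$, and
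$2m-p-2-(p-k)$ of the second kind to $z$. Conversely, every such selection
defines a complete assignment.
\end{proof}

\begin{lemma}\label{lem:exchange}
If $\delta>0$, then $\delta_1\le N^2\delta$.
\end{lemma}

\begin{proof}
We use an augmenting path, as in matching theory. Take an assignment that
omits only the equation $\varphi$. Exactly one block $X$ has a free place.
If $X$ is adjacent to $\varphi$, send $\varphi$ to $X$ and put
$\psi=\varphi$.

Otherwise $\varphi$ is adjacent to both of the other blocks. Since
$\delta>0$, the number of equations adjacent to $X$ is at least the size
of $X$. So one of them, $\psi$, is currently sent to a block $Y\ne X$.
Move $\psi$ to $X$ and send $\varphi$ to $Y$.

In both cases we obtain a complete assignment. Together with the pair
$(\varphi,\psi)$, it determines the assignment we started from.
\end{proof}

\paragraph*{Estimates}
We obtain the bound of \cite{HNS} with an explicit exponent.

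\begin{theorem}\label{thm:cost}
The system $\ell(H,u,v,p)$ has at most $\delta=\delta(m,n,p)$ regular
zeros. On this input, {\sf ZeroDimSolveMaxRank} can be performed by a
randomized algorithm, correct with probability at least $7/8$, in
$\tilde O\bigl((n+2m)^6\delta^2\bigr)$ operations in $\QQ$.
\end{theorem}

\begin{proof}
The first claim was seen above. If $\delta=0$ there is nothing to compute.
Otherwise, forming $\tilde\ell$ costs $O(N^4)$ operations, and $L=O(N^3)$
because its equations are quadratic. Insert Lemma~\ref{lem:exchange} into
\eqref{eq:solver}, and keep only the $x$-coordinates of the resulting
parametrization.
\end{proof}

\section{Proof of Proposition \ref{prop:lagrange}}\label{sec:lagrange}

\emph{Assertion (a).} By \eqref{eq:rank} there is a non-zero real vector
$b\in\ker\tilde H_p(a)$. We require $u'b\ne0$, and scale $b$ so that
$u'b=1$. Then $\xi=(a,b)$ is a zero of $f=f(H,u,p)$. By $\sfG$, the matrix
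$J=Df(\xi)$ has independent rows, and the real zeros of $f$ form a smooth
manifold $V$ with tangent space $\ker J$ at $\xi$. Since $V$ projects into
$\setH_r\cap\RR^n$, there is $c\ne0$ with
\begin{equation}\label{eq:lifted}
\|x-a\|^2\le c\,(x_1-a_1)\qquad\text{for all $(x,y)\in V$ near $\xi$.}
\end{equation}
In particular $\xi$ is a local extremum of $x_1$ on $V$. So
$\lambda'J=e_1'$ for some real vector $\lambda$, necessarily non-zero. We
require $v'\lambda\ne0$. Then $(a,b,\lambda/v'\lambda)$ is a zero of
$\ell$.

\medskip\noindent
\emph{Assertion (b).} At this zero $D\ell$ is a real square matrix. Let
$(\eta,\dot z)$, with $\eta=(\dot x,\dot y)$, be a real vector in its
kernel; we must show that it is zero. Let $B$ be the Hessian matrix of the
polynomial $\lambda'f$ in the variables $(x,y)$. The kernel equations say
that, for some $\mu\in\RR$,
\begin{equation}\label{eq:kernel}
J\eta=0,\qquad
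\frac{\eta'B}{v'\lambda}+\dot z'J=\mu\,e_1',\qquad
v'\dot z=0 .
\end{equation}
The first gives $e_1'\eta=\lambda'J\eta=0$. Multiplying the second by
$\eta$ then gives $\eta'B\eta=0$.

As $\eta$ is tangent to $V$, there is a curve
$(x(t),y(t))=\xi+t\eta+O(t^2)$ in $V$. The polynomial $\lambda'f$ vanishes
on this curve and has gradient $e_1$ at $\xi$, so
\[
0=x_1(t)-a_1+\tfrac12t^2\,\eta'B\eta+O(t^3).
\]
Thus $x_1(t)-a_1=O(t^3)$. By \eqref{eq:lifted} we get
$\|x(t)-a\|^2=O(t^3)$, whence $\dot x=0$.

Now $J\eta=0$ reads $\tilde H_p(a)\dot y=0$ and $u'\dot y=0$. Since
$p=\rank H(a)$, the kernel of $\tilde H_p(a)$ is spanned by $b$. As
$u'b=1$, we get $\dot y=0$. Finally, the second equation of
\eqref{eq:kernel} becomes $\dot z'J=\mu\lambda'J$. The rows of $J$ are
independent, so $\dot z=\mu\lambda$, and $v'\dot z=0$ forces $\mu=0$.
\qed

\section{Proof of Proposition \ref{prop:growth}}\label{sec:growth}

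Let $\sigma(w)=\inf_{x\in C}w'x$ and $E=\{w\in\RR^n:\sigma(w)>-\infty\}$.
By the Tarski--Seidenberg theorem, $\sigma\colon E\to\RR$ is
semi-algebraic. Take $\Delta$ from (S2) and put
$\Delta_C(w)=\Delta(w)\Delta(-w)$.

Suppose that $\Delta_C(w)\ne0$ and $w'C\ne\RR$. The set $w'C$ is an
interval, so it is bounded on at least one side. Since $w$ and $-w$ have
the same strong extrema, we may assume $w\in E$. Then $\sigma$ is $C^2$
near $w$. Put $a=\nabla\sigma(w)$. By Taylor's formula, for $K>0$ large
enough,
\[
(w+\theta)'x\ \ge\ \sigma(w+\theta)\ \ge\ \sigma(w)+\theta'a-K\|\theta\|^2
\]
for all $x\in C$ and all $\theta\in\RR^n$ with $\|\theta\|\le1/(2K)$.

Given $x\in C$, let $d=\min\{1,\|x-a\|\}$. Take $\theta$ of length
$d/(2K)$ in the direction of $a-x$, with $\theta=0$ if $x=a$. This gives
\begin{equation}\label{eq:growth}
w'x-\sigma(w)\ \ge\ \frac{d\,\|x-a\|}{2K}-\frac{d^2}{4K}
\ \ge\ \frac{\min\{1,\|x-a\|^2\}}{4K}.
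\end{equation}
Hence any sequence in $C$ along which $w'x$ tends to $\sigma(w)$ converges
to $a$. As $C$ is closed, $a\in C$ and $w'a=\sigma(w)$. Now
\eqref{eq:growth} says that $\|x-a\|^2\le4K\,w'(x-a)$ for all $x\in C$
with $\|x-a\|\le1$. So $a$ is a strong extremum of $w$ on $C$. \qed

\section{Example}\label{sec:example}

Take $m=n=2$, $r=1$ and
$H=\left[\begin{smallmatrix}1&x_1\\x_1&x_2\end{smallmatrix}\right]$. This
matrix satisfies $\sfG$, and its real rank locus is the parabola
$x_2=x_1^2$. For $w_2>0$,
\[
\sigma(w)=-\frac{w_1^2}{4w_2},\qquad
a=\nabla\sigma(w)=\Bigl(-\frac{w_1}{2w_2},\ \frac{w_1^2}{4w_2^2}\Bigr),
\]
and one can take $\Delta_C(w)=w_2$. The kernel of $H(a)$ is spanned by
$b=(w_1,2w_2)'$. If $u_r'b=0$ and $\alpha<\sigma(w)$, the Lagrange systems
have no zero and the fiber has no real point, so the algorithm misses the
parabola. The open set for $u_r$ in Assumption $\sfA$ must therefore
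depend on $M$, as it does in \cite[Section~6]{HNS}.

\end{document}
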